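# Reweighting Random Features for Linear Attention: Optimal Error Bounds from Degrees of Freedom

Claude

*Autonomous unpublished manuscript*

## Abstract

Softmax attention can be linearized by replacing its kernel with an average of $M$ random features. Nishikawa, Higuchi and Suzuki (2025) bounded the resulting error through the degrees of freedom $N$ of the sampling density, at the Monte Carlo rate $\sqrt{N/M}$. We ask *how much more accurate the same random features become when their weights are fitted*. We show that positive weights, each within a factor of three of uniform, replace $\sqrt{N/M}$ by $N/M$ times an explicit spectral factor. Up to universal constants the new bounds are never worse, and they beat the Monte Carlo rate for every kernel. For the softmax kernel on bounded inputs of fixed dimension, the error falls from order $M^{-1/2}$ to $\tilde O(M^{-1})$. Our mean-square bounds need no logarithmic oversampling, and a one-pass algorithm gives high-probability bounds for all value functions at once. Lower bounds for arbitrary real weights show that the rates are optimal in the worst case over feature maps.

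## 1 Introduction

Linear attention avoids the quadratic cost of softmax attention by factorizing the attention kernel through finitely many features (Katharopoulos et al., 2020; Choromanski et al., 2021). Its cost is proportional to the number $M$ of features, so the relation between $M$ and the approximation error matters directly.

Nishikawa, Higuchi and Suzuki (2025), abbreviated NHS below, analyzed features sampled independently from a density $q$. Their main theorem controls the kernel error and the error of attention-weighted sums through the degrees of freedom $N_{q,\lambda}$. Their proof needs about $N_{q,\lambda}/\varepsilon^2$ features for accuracy $\varepsilon$, and it treats only the usual importance weights. In distillation, however, the weights can be fitted at no extra inference cost. This leads to our question:

> *With the sampled features left unchanged, what is the smallest error that a choice of weights can guarantee?*

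Our contributions are the following.

- We prove mean-square bounds for both errors, with *linear dependence on $N_{q,\lambda}/M$* up to an explicit spectral factor. They hold for every sampling density and use positive weights (Theorem 2).
- We give a *one-pass algorithm* that attains corresponding bounds with high probability, uniformly over value functions, with logarithmic oversampling (Theorem 4).
- We prove *matching lower bounds* that allow arbitrary real weights. They apply even to the optimized density recommended by NHS (Theorem 5).

**Other related works.** The analysis of NHS rests on the concentration bound of Bach (2017). Spectral sparsification removes its logarithm by selecting the features, but retains the factor $\varepsilon^{-2}$ (Batson et al., 2012; Cohen et al., 2016). Dao et al. (2017) reweight features and evaluate the gain empirically. Agrawal et al. (2019) compress a large random pool while keeping the pool's accuracy.

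The closest work on fitted positive weights concerns kernel quadrature. Hayakawa (2026) studies convex weights on an i.i.d. pool, with bounds in terms of eigenvalue tails. Neumayer et al. (2026) obtain optimal quadrature rates with bounded changes to importance weights. Their density must dominate a multiple of the Lewis density of the integrands, which here are products of feature coordinates. Such a specially designed density can give faster rates than ours, but $N_{q,\lambda}$ does not control that condition. We keep the sampling assumption of NHS and determine what it allows.

Our algorithm adapts the self-balancing walk of Alweiss et al. (2021), which also underlies kernel thinning (Dwivedi and Mackey, 2024). As in online thinning (Dwivedi et al., 2019), we balance against the population mean. The proof without logarithms uses offset symmetrization, as in Liang et al. (2015), and repeated truncation, as in Lyubarskii and Vershynin (2010).

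**Notations.** We write $\|\cdot\|_{\rm op}$ and $\|\cdot\|_{\rm HS}$ for the operator and Hilbert–Schmidt norms, and $f\otimes g$ for the map $h\mapsto\langle g,h\rangle f$. The letters $C,c$ denote positive universal constants that may change between occurrences.

## 2 Linear Attention and its Weighted Features

**Attention mechanism.** For a query $x$, keys $y_j$ and values $v_j$, attention returns $\sum_jK(x,y_j)v_j/\sum_jK(x,y_j)$, where $K(x,y)=\exp(x^\top y/\sqrt d)$. This kernel has a representation
$$K(x,y)=\mathbb E_{z\sim\tau}[\phi(x;z)\phi(y;z)].\tag{1}$$
One example is $\tau=\mathcal N(0,I_d)$ with the positive random features $\phi(x;z)=\exp(z^\top x/d^{1/4}-\|x\|^2/(2\sqrt d))$.

Like NHS, we allow any continuous positive definite kernel of the form (1), and any input distribution $\rho$ with $0<\int K(x,x)\,d\rho(x)<\infty$.

**Weighted linear attention.** Draw nodes $z_1,\dots,z_M$ independently from $q\,d\tau$. For $w\in\mathbb R^M$, put
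$$\widehat K_w(x,y)=\sum_{m=1}^M\frac{w_m}{q(z_m)}\phi(x;z_m)\phi(y;z_m).$$
NHS analyze $w_m=1/M$. Every choice of $w$ has the same inference cost, and positive weights preserve the positivity of the features.

## 3 Optimal Reweighting of Sampled Features

We first recall the guarantee for uniform weights. We then state our upper bounds, the algorithm, and the lower bounds.

### 3.1 Theoretical Background: Degrees of Freedom with Uniform Weights

Let $\Sigma$ and $\widehat\Sigma_w$ be the integral operators of $K$ and $\widehat K_w$ on $L^2(\rho)$. Thus $(\widehat\Sigma_w-\Sigma)v$ is the error in the attention-weighted sum of a value function $v$.

Let $\mu_1\ge\mu_2\ge\cdots$ be the positive eigenvalues of $\Sigma$, with orthonormal eigenfunctions $\psi_j$. If the rank is finite, pad the sequence with zeros. For $\lambda>0$, define
$$a_j=\mu_j+\lambda,\qquad s_j=\mu_j/a_j,\qquad N^*_\lambda=\sum_js_j,$$
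$$N=N_{q,\lambda}=\sup_z\frac{\langle\phi(\cdot;z),(\Sigma+\lambda I)^{-1}\phi(\cdot;z)\rangle}{q(z)},$$
with $0/0=0$. We assume $N<\infty$. Always $N\ge N^*_\lambda$, with equality for the density $q_\lambda$ proportional to the numerator.

**Proposition 1 (NHS, in the form given by their appendix).** *Let $w_m=1/M$, $\delta\in(0,1)$, $\varepsilon\in(0,3]$ and $M\ge\frac{4N}{\varepsilon^2}\log\frac{64N}{\delta\varepsilon^2}$. With probability at least $1-2\delta$:*

*(i)* $\ \|K-\widehat K_w\|^2_{L^2(\rho\otimes\rho)}\le5\lambda\varepsilon\delta^{-1}\operatorname{tr}\Sigma+\varepsilon^2\mu_1\operatorname{tr}\Sigma$.

*(ii) For all $\alpha\in[0,1/2]$ and $v=(\Sigma+\lambda I)^{-\alpha}h$, we have $\|(\widehat\Sigma_w-\Sigma)v\|\le\varepsilon a_1^{1-\alpha}\|h\|$.*

The main text of NHS prints the sample size with $\varepsilon$ in place of $\varepsilon^2$. That version cannot hold for uniform weights. If $\Sigma$ has rank at least two, then $\widehat\Sigma_w\psi_1$ is an average of bounded, nonconstant i.i.d. vectors. By the central limit theorem its error has order $M^{-1/2}$.

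### 3.2 Error Bounds via Fitted Weights

For $t\in(0,1]$, our bounds involve the spectral quantities
$$r=\big\lceil\min\{1/t,\ N^*_{\lambda t}\}\big\rceil,\qquad T_\alpha=\sum_{j=1}^ra_j^{1-2\alpha},\qquad\Lambda=\sup_{\pi\in\Pi}\sum_{i,j}\pi_{ij}a_ia_j.$$
Here $\Pi$ is the set of symmetric arrays with $0\le\pi_{ij}\le1$ and $\sum_j\pi_{ij}\le s_i/t$ for every $i$. The row constraints describe the variances that ordinary sampling can produce. The cap $\pi_{ij}\le1$ is the gain from reweighting.

**Theorem 2.** *Let $\lambda>0$, $t\in(0,1]$ and $M\ge N_{q,\lambda}/t$. There are weights, measurable in the nodes, with $\sum_mw_m=1$ and $\frac1{3M}\le w_m\le\frac3M$, that satisfy both of the following.*

*(i) The kernel error obeys*
$$\mathbb E\|K-\widehat K_w\|^2_{L^2(\rho\otimes\rho)}\le Ct^2\Lambda\le4C\big(\lambda t\operatorname{tr}\Sigma+t^2(\operatorname{tr}\Sigma)^2\big).$$

*(ii) For every $\alpha\in[0,1/2]$, $h\in L^2(\rho)$ and $v=(\Sigma+\lambda I)^{-\alpha}h$,*
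$$\mathbb E\|(\widehat\Sigma_w-\Sigma)v\|^2_{L^2(\rho)}\le Ct^2\,T_0\,a_1^{1-2\alpha}\|h\|^2_{L^2(\rho)}.$$

*The weights do not depend on $\alpha$ or $h$.*

Appendix A contains the proof.

**Comparison with uniform weights.** At equal $M$, Proposition 1 has $\varepsilon=\sqrt t$, even if its logarithm is ignored. The definitions give $t^2\Lambda\le ta_1\operatorname{tr}\Sigma$ and $t^2T_\alpha\le2ta_1^{1-2\alpha}$. Hence our bounds are never larger, up to constants.

We also have $T_0\le\operatorname{tr}\Sigma+2\lambda/t$. When $\lambda\le t\operatorname{tr}\Sigma$, both errors are therefore of order $t$, with constants depending only on $\Sigma$. This accuracy now takes $N/t$ features, where Proposition 1 requires $N/t^2$ times a logarithm.

**Rates for a fixed density.** Fix $q$ and $\lambda$, and let $t=N/M\to0$. For every $n$, the definitions give
$$\Lambda\le a_1^2(n^2+2R_n),\qquad T_0\le a_1(1+n+R_n),\qquad R_n=\frac1{\lambda t}\sum_{j>n}\mu_j.$$
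Choosing $n$ yields these root-mean-square rates.

| Setting | Uniform weights | Theorem 2 (i) | Theorem 2 (ii) |
|---|---|---|---|
| Any kernel of rank $\ge2$ | $M^{-1/2}$ | $o(M^{-1/2})$ | $o(M^{-1/2})$ |
| $\mu_j\asymp j^{-\gamma}$, $\gamma>1$ | $M^{-1/2}$ | $M^{-\gamma/(\gamma+1)}$ | $M^{-1+1/(2\gamma)}$ |
| Softmax, bounded inputs, fixed $d$ | $M^{-1/2}$ | $M^{-1}\log^dM$ | $M^{-1}\log^{d/2}M$ |

For the first row, let $n\to\infty$ slowly. For the second, take $n\asymp M^{1/(\gamma+1)}$ and $n\asymp M^{1/\gamma}$, respectively.

For the third, truncate the exponential series at degree $\lceil\log M\rceil$. The truncated kernel has rank $n=O(\log^dM)$. The remainder is positive definite with trace $O(1/M)$, so $R_n=O(1)$. With positive random features, drawing $z$ from $\mathcal N(0,2I_d)$ makes $\phi^2/q$ bounded. This rate therefore needs no data-dependent sampling.

**Normalized outputs.** Positivity of the weights also controls the attention output after normalization.

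**Corollary 3.** *Suppose $\phi>0$, and let $v$ be vector-valued with $\sup_y\|v(y)\|\le1$. Put $Z=\Sigma1$, $o=\Sigma v/Z$ and $\hat o=\widehat\Sigma_wv/\widehat\Sigma_w1$. The weights of Theorem 2 satisfy*
$$\mathbb E\|Z(\hat o-o)\|^2_{L^2(\rho)}\le Ct^2a_1T_0.$$

*Proof.* We have $Z(\hat o-o)=(\widehat\Sigma_w-\Sigma)v-\hat o\,(\widehat\Sigma_w-\Sigma)1$. Since $\hat o(x)$ is an average of values, its norm is at most one. Apply Theorem 2(ii) with $\alpha=0$ to the constant $1$ and to each coordinate of $v$. ∎

For the softmax kernel and centered $\rho$, Jensen's inequality gives $Z\ge1$, so the factor $Z$ can be dropped.

### 3.3 One-Pass Computation of the Weights

The weights in Theorem 2 come from a compactness argument. For item (i) alone, it suffices to minimize the $L^2$ loss over the allowed weights, which is a convex quadratic program. We next give explicit weights with a guarantee uniform in $h$. Define
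$$u_m=\frac{(\Sigma+\lambda I)^{-1/2}\phi(\cdot;z_m)}{\sqrt{q(z_m)}},\qquad\Gamma=\Sigma(\Sigma+\lambda I)^{-1},\qquad X_m=\frac{u_m\otimes u_m-\Gamma}{2N}.$$

> **Algorithm 1: Balancing the Feature Weights**
>
> 1. Set $\ell=\log(16M/\delta)$, $\eta=1/(16\ell)$ and $S_0=0$.
> 2. For $m=1,\dots,M$, set $\omega_m=1-\eta\langle S_{m-1},X_m\rangle_{\rm HS}$ and $S_m=S_{m-1}+\omega_mX_m$.
> 3. If all $\omega_m\in[\frac12,\frac32]$, return $w_m=\omega_m/\sum_l\omega_l$. Otherwise return $w_m=1/M$.

Given the inner products $\langle X_l,X_m\rangle_{\rm HS}$, this takes $O(M^2)$ operations. Like the density $q_\lambda$, it uses $\Sigma$, which is a finite matrix when $\rho$ is empirical. The next theorem holds under the sample size printed in the main text of NHS.

**Theorem 4.** *Let $\delta\in(0,1)$, $0<\lambda\le\mu_1$, $t\in(0,1]$ and*
$$M\ge\frac{4N_{q,\lambda}}t\log\frac{64N_{q,\lambda}}{\delta t}.$$
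*With probability at least $1-\delta$, the output of Algorithm 1 satisfies both of the following.*

*(i)* $\ \|K-\widehat K_w\|^2_{L^2(\rho\otimes\rho)}\le Ct^2\Lambda$.

*(ii) For all $\alpha\in[0,1/2]$, we have $\|(\widehat\Sigma_w-\Sigma)(\Sigma+\lambda I)^{-\alpha}\|^2_{\rm op}\le Ct^2a_1T_\alpha$.*

We prove this in Appendix B.

### 3.4 Optimality of the Bounds

**Theorem 5.** *Fix $K$, $\rho$, $0<\lambda\le\mu_2$, $\alpha\in[0,1/2]$, a number $N\ge N^*_\lambda$, and an integer $M\ge2N$. Put $t=N/M$ and*
$$\kappa=\frac{\mu_1}{\mu_2}+\frac1{\mu_1}\sum_{j:\,s_j<t}\mu_j\ \le\ \frac{2\operatorname{tr}\Sigma}{\mu_2}.$$
*For each item below there are a representation (1) of $K$ and a density $q$ with $N_{q,\lambda}=N$ for which it holds. If $N=N_\lambda^*$, this density is $q_\lambda$.*

*(i)* $\ \mathbb E\inf_{w\in\mathbb R^M}\|K-\widehat K_w\|^2_{L^2(\rho\otimes\rho)}\ge c\,\kappa^{-1}t^2\Lambda$.

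*(ii) For $v=(\Sigma+\lambda I)^{-\alpha}\psi_1$, with probability at least $0.9$,*
$$\inf_{w\in\mathbb R^M}\|(\widehat\Sigma_w-\Sigma)v\|^2\ge c\,\frac{\mu_2}{\mu_1}\,t^2T_0a_1^{1-2\alpha}.$$

*(iii) With probability at least $0.9$,*
$$\inf_{w\in\mathbb R^M}\|(\widehat\Sigma_w-\Sigma)(\Sigma+\lambda I)^{-\alpha}\|^2_{\rm op}\ge c\,\frac{\mu_2}{\mu_1}\,t^2a_1T_\alpha.$$

The construction is in Appendix C. Some dependence on $\mu_2$ is unavoidable, since one nonzero feature reproduces a rank-one operator.

For each kernel, Theorem 2 thus has the optimal joint dependence on $\lambda$, $N$ and $M$ throughout this range. Theorem 4 is optimal up to its logarithmic oversampling. Negative or unbounded weights do not improve the worst-case order.

## 4 Conclusion

We determined how accurately independently sampled features approximate an attention kernel once their weights are fitted. Under the degrees-of-freedom assumption of NHS, bounded positive reweighting improves both parts of their theorem beyond the Monte Carlo rate, and the resulting rates are optimal.

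**Limitation and Future Work.** The lower bounds concern the worst representation of a given kernel. A particular feature map, or nodes selected in another way, may do better. We do not know whether a logarithm is needed in the uniform bound. The constants are large and unoptimized, and we report no experiments. The effect of estimating $\Sigma$ from finitely many tokens remains to be analyzed.

---

# Appendix

## A Proof of Theorem 2

The following facts are used throughout.

- We have $\|u_m\|^2\le N$ and $\mathbb Eu_m\otimes u_m=\Gamma$. Hence the $X_m$ are i.i.d. and centered, with $\|X_m\|_{\rm HS}\le1$.
- Almost surely $u_m\perp\ker\Sigma$. We use coordinates in the system $(\psi_j)$, padded with zeros, and work in $\ell_2$ with basis $(e_j)$. Then $\Gamma=\operatorname{diag}(s_j)$.
- Put $A=\operatorname{diag}(a_j)$ and $\Delta=\sum_mw_mu_m\otimes u_m-\Gamma$. Then
$$\widehat\Sigma_w-\Sigma=A^{1/2}\Delta A^{1/2},\qquad\|K-\widehat K_w\|^2_{L^2(\rho\otimes\rho)}=\sum_{i,j}a_ia_j\Delta_{ij}^2.\tag{2}$$
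- If $\omega\in[\frac12,\frac32]^M$ and $w=\omega/\sum_l\omega_l$, then $w_m\in[\frac1{3M},\frac3M]$ and
$$\Delta=\vartheta\,\frac{4N}M\sum_m\omega_mX_m\quad\text{for some }\vartheta\in(0,1].\tag{3}$$

We first show that a Gaussian sum can be almost cancelled by small coefficients.

**Lemma 6.** *Let $V$ be a linear map from $\mathbb R^M$ to a Hilbert space, with $\|Ve_m\|\le1$ for all $m$. Let $g\sim\mathcal N(0,I_M)$ and $b>0$. There is a measurable $x=x(g)\in[-b,b]^M$ such that, for every $Y$,*
$$\big(\mathbb E\langle Y,V(g-x)\rangle^2\big)^{1/2}\le\min\Big\{\frac8b\|Y\|,\ \frac43\|V^*Y\|\Big\}.$$

*Proof.* For $l\ge1$, put $b_l=b2^{-l}$, $\sigma_l=4/b_l$ and $H_l=V^*V(V^*V+\sigma_l^2I)^{-1}$. Spectral calculus gives
$$0\preceq H_l\preceq I,\qquad H_l^2\preceq\sigma_l^{-2}V^*V,\qquad\|V(I-H_l)\|_{\rm op}\le\sigma_l/2.$$
In particular, $\|H_le_m\|\le1/\sigma_l$.

Start from $\xi_0=g$. Let $x_l$ be $H_l\xi_{l-1}$ with each coordinate clipped to $[-b_l,b_l]$, and set $\xi_l=H_l\xi_{l-1}-x_l$. Soft thresholding is odd and 1-Lipschitz, so each $\xi_l$ is an odd, 1-Lipschitz function of $g$. We claim that
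$$\mathbb E\,\xi_l\xi_l^\top\preceq16^{-l}I.\tag{4}$$

This holds for $l=0$. Assume it for $l-1$, and let $D$ be diagonal with $D_{mm}=\mathbf 1\{|(H_l\xi_{l-1})_m|\ge b_l\}$. Chebyshev's inequality gives
$$\mathbb ED_{mm}\le16^{-(l-1)}(\sigma_lb_l)^{-2}=16^{-l}.$$
The Jacobian $J$ of $g\mapsto\xi_l$ exists almost everywhere and has norm at most one. If $D_{mm}=0$, the $m$th coordinate of $\xi_l$ vanishes near $g$. Hence $J=DJ$.

Since $\xi_l$ is centered, the Gaussian Poincaré inequality $\operatorname{Var}f(g)\le\mathbb E\|\nabla f(g)\|^2$ gives
$$\mathbb E\langle y,\xi_l\rangle^2\le\mathbb E\|J^\top Dy\|^2\le\mathbb E\|Dy\|^2\le16^{-l}\|y\|^2.$$
This proves (4).

Set $x=\sum_lx_l\in[-b,b]^M$. Telescoping $\xi_{l-1}=(I-H_l)\xi_{l-1}+x_l+\xi_l$ gives $g-x=\sum_l(I-H_l)\xi_{l-1}$ in $L^2$. By (4),
$$\big(\mathbb E\langle Y,V(g-x)\rangle^2\big)^{1/2}\le\sum_{l\ge1}4^{1-l}\|(I-H_l)V^*Y\|.$$
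Each norm on the right is at most $\|V^*Y\|$ and at most $2^{l+1}\|Y\|/b$. Summing proves the lemma. ∎

Symmetrization transfers this bound to i.i.d. sums.

**Lemma 7.** *There is a measurable function $\omega$ of the nodes, with values in $[\frac12,\frac32]^M$, such that for every Hilbert–Schmidt operator $Y$,*
$$\mathbb E\Big\langle Y,\sum_m\omega_mX_m\Big\rangle^2\le Cp(Y),\qquad p(Y)=\min\big\{\|Y\|_{\rm HS}^2,\ M\,\mathbb E\langle Y,X_1\rangle^2\big\}.$$

*Proof.* Fix $Y_1,\dots,Y_n$ and $c_1,\dots,c_n\ge0$, and define $UX=(\sqrt{c_i}\langle Y_i,X\rangle)_{i\le n}$. For $\theta\in\mathbb R^n$, write $\beta_m=\langle\theta,UX_m\rangle$. For $\gamma\in\mathbb R^M$, the minimax theorem gives
$$F(\gamma):=\min_{\|x\|_\infty\le1/2}\Big\|\sum_m(\gamma_m-x_m)UX_m\Big\|^2=\sup_\theta\Big\{\sum_m\big(\gamma_m\beta_m-\tfrac12|\beta_m|\big)-\tfrac14\|\theta\|^2\Big\}.$$

Let $\beta_m'$ be formed from an independent copy $X_m'$. These copies are centered, so Jensen's inequality gives
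$$\mathbb EF(\mathbf 1)\le\mathbb E\sup_\theta\Big\{\sum_m\big(\beta_m-\beta_m'-\tfrac12|\beta_m|\big)-\tfrac14\|\theta\|^2\Big\}.$$
Take independent uniform signs $\epsilon_m$, and exchange $X_m$ with $X'_m$ when $\epsilon_m=-1$. This preserves the distribution. With $\chi(\beta)=\beta-|\beta|/4$, the $m$th summand becomes
$$\big[\epsilon_m\chi(\beta_m)-\tfrac14|\beta_m|\big]+\big[-\epsilon_m\chi(\beta'_m)-\tfrac14|\beta'_m|\big].$$
Splitting the supremum into two equally distributed halves yields
$$\mathbb EF(\mathbf 1)\le\mathbb E\sup_\theta\Big\{\sum_m\big(2\epsilon_m\chi(\beta_m)-\tfrac12|\beta_m|\big)-\tfrac14\|\theta\|^2\Big\}.$$

We use the contraction inequality (Meir and Zhang, 2003). It states that, for any function $Q$ and any $L$-Lipschitz $f$,
$$\mathbb E_\epsilon\sup_\theta\Big\{Q(\theta)+\sum_m\epsilon_mf(\beta_m)\Big\}\le\mathbb E_\epsilon\sup_\theta\Big\{Q(\theta)+L\sum_m\epsilon_m\beta_m\Big\}.$$
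The function $2\chi$ is $\frac52$-Lipschitz, so $\mathbb EF(\mathbf 1)\le\mathbb EF(\frac52\epsilon)$.

Put $L_0=5/(2\mathbb E|g_1|)$. Since $F$ is convex, conditioning on the signs of $g$ gives $\mathbb EF(\frac52\epsilon)\le\mathbb EF(L_0g)$. Apply Lemma 6 conditionally on the nodes, with $Ve_m=X_m$ and $b=1/(2L_0)$. Averaging over the nodes, we obtain
$$\mathbb EF(\mathbf 1)\le C\sum_ic_ip(Y_i).\tag{5}$$

It remains to find one rule for all $Y$. The measurable rules with values in $[\frac12,\frac32]^M$ form a convex, weakly compact subset of $L^2$. On this set, each function
$$\Phi_Y(\omega)=\mathbb E\Big\langle Y,\sum_m\omega_mX_m\Big\rangle^2-Cp(Y)$$
is convex and continuous, hence weakly lower semicontinuous.

The least-norm minimizer in $F(\mathbf 1)$ is measurable. Thus (5) shows that every finite convex combination of the $\Phi_Y$ has minimum at most zero. By the minimax theorem, any finitely many of the sets $\{\Phi_Y\le0\}$ intersect. By compactness, all of them do. ∎

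**Completion of the proof.** Let $u$ be distributed as $u_1$, and define
$$\pi(f,g)=\min\Big\{\|f\|^2\|g\|^2,\ \frac1{Nt}\mathbb E\big[\langle f,u\rangle^2\langle g,u\rangle^2\big]\Big\}.$$
Let $g$ be a unit vector. Since $\|u\|^2\le N$,
$$\pi(e_i,g)\le\min\{1,s_i/t\},\qquad\sum_i\pi(e_i,g)\le\langle g,\Gamma g\rangle/t.$$
Also $\min\{1,s_i/t\}\le2\mu_i/(\mu_i+\lambda t)$. Therefore
$$\big(\pi(e_i,e_j)\big)_{i,j}\in\Pi,\qquad\sum_i\pi(e_i,g)\le2r.\tag{6}$$

Take the weights from Lemma 7. Using $Y=f\otimes g$, equation (3) and $N/M\le t$, we get for all $f,g$
$$\mathbb E\langle f,\Delta g\rangle^2\le Ct^2\pi(f,g).$$
With (2) and (6), this proves the first inequality in (i).

For a unit vector $g$, (6) also gives $\sum_ia_i\pi(e_i,g)\le\sum_{i\le2r}a_i\le2T_0$. Hence
$$\mathbb E\|A^{1/2}\Delta A^{1/2-\alpha}h\|^2\le Ct^2T_0\|A^{1/2-\alpha}h\|^2,$$
which proves (ii).

Finally, let $\pi\in\Pi$. By symmetry and the row constraints,
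$$\sum_{i,j}\pi_{ij}a_ia_j\le2\sum_i\Big(\frac{\lambda\mu_i}t+a_i\sum_{j\ge i}\pi_{ij}\mu_j\Big).$$
The second term in parentheses is at most $2\mu_i\operatorname{tr}\Sigma$ if $\mu_i\ge\lambda$, and at most $\lambda\mu_i/t$ otherwise. Thus $\Lambda\le4\lambda\operatorname{tr}\Sigma/t+4(\operatorname{tr}\Sigma)^2$. ∎

## B Proof of Theorem 4

Write $\mathbb E_{m-1}$ for expectation given the first $m-1$ steps. We need a version of the matrix Bernstein inequality, proved by the method of Tropp (2012) and Minsker (2017).

**Lemma 8.** *Let $Z_1,\dots,Z_M$ be martingale differences with values in the Hilbert–Schmidt operators between two separable Hilbert spaces. Suppose that*
$$\|Z_m\|_{\rm op}\le b,\qquad\mathbb E_{m-1}Z_mZ_m^*\preceq V_m,\qquad\mathbb E_{m-1}Z_m^*Z_m\preceq V'_m,$$
*where $V_m,V_m'$ are deterministic. If $V=\sum_mV_m$ and $V'=\sum_mV_m'$ have norm at most $\ell b^2$, with $\ell\ge1$, then*
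$$\mathbb P\Big(\Big\|\sum_mZ_m\Big\|_{\rm op}>4\ell b\Big)\le2b^{-2}(\operatorname{tr}V+\operatorname{tr}V')e^{-3\ell}.$$

*Proof.* By scaling and by taking increasing finite-dimensional compressions, assume $b=1$ and finite dimensions. Put
$$\bar Z_m=\begin{pmatrix}0&Z_m\\Z_m^*&0\end{pmatrix},\qquad\bar V_m=\operatorname{diag}(V_m,V_m').$$
Since $e^x\le1+x+x^2$ on $[-1,1]$, we have $\log\mathbb E_{m-1}e^{\bar Z_m}\preceq\bar V_m$.

For symmetric matrices, with $H$ fixed, Lieb's theorem gives $\mathbb E\operatorname{tr}e^{H+X}\le\operatorname{tr}e^{H+\log\mathbb Ee^X}$ (Tropp, 2012, Corollary 3.3). Applying this conditionally for $m=M,\dots,1$ yields
$$\mathbb E\operatorname{tr}\big(e^{\sum\bar Z_m}-I\big)\le\operatorname{tr}\big(e^{\sum\bar V_m}-I\big)\le e^\ell(\operatorname{tr}V+\operatorname{tr}V').$$
The spectrum of $\sum\bar Z_m$ is symmetric about zero. So the trace on the left is nonnegative and at least $e^{\|\sum Z_m\|_{\rm op}}-2$. Markov's inequality finishes the proof. ∎

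**Step 1: the sample size.** Since $\lambda\le\mu_1$, we have $N\ge1/2$. Put $\ell_0=\log(64N/(\delta t))$ and $M_0=4N\ell_0/t$. Then $\log(16M_0/\delta)=\ell_0+\log\ell_0\le2\ell_0$. The function $M/\log(16M/\delta)$ increases for $M\ge1$, so
$$N\ell/M\le t.\tag{7}$$
We also have $r\le2/t\le M$.

**Step 2: the weights stay bounded.** We claim that
$$\mathbb Ee^{\langle Y,S_m\rangle}\le e^{\|Y\|_{\rm HS}^2/\eta}\qquad\text{whenever }\|Y\|_{\rm HS}\le1/2.\tag{8}$$
This is clear for $m=0$. For the inductive step, put $x=\langle Y,X_m\rangle$ and $Y'=Y-\eta xX_m$. Then
$$\langle Y,S_m\rangle=x+\langle Y',S_{m-1}\rangle,\qquad\|Y'\|_{\rm HS}^2\le\|Y\|_{\rm HS}^2-\eta x^2.$$
Conditioning on $X_m$ bounds the left side of (8) by $e^{\|Y\|_{\rm HS}^2/\eta}\,\mathbb Ee^{x-x^2}$. Now $e^{x-x^2}\le1+x$ for $|x|\le1/2$, and $\mathbb Ex=0$. This proves (8).

Apply (8) to $S_{m-1}$ with $Y=\pm X_m/4$, conditionally on $X_m$. We obtain
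$$\mathbb E\exp\big(4\ell(|\omega_m-1|-\tfrac12)\big)\le2e^{-\ell}=\frac\delta{8M}.$$
Let $\bar\omega_m$ be $\omega_m$ clipped to $[\frac12,\frac32]$. It follows that
$$\mathbb P(\omega_m\ne\bar\omega_m)\le\frac\delta{8M},\qquad\mathbb E|\omega_m-\bar\omega_m|\le\frac\delta{8M}.\tag{9}$$

**Step 3: a martingale representation.** Let $\mathcal C=\mathbb EX_1\otimes X_1$, which acts on Hilbert–Schmidt operators and has trace at most one. Since $\mathbb E_{m-1}[\omega_mX_m]=-\eta\mathcal CS_{m-1}$,
$$S_M=\sum_m(I-\eta\mathcal C)^{M-m}\big(\omega_mX_m-\mathbb E_{m-1}[\omega_mX_m]\big).$$
Let $D_m$ be the $m$th summand with $\bar\omega_m$ in place of $\omega_m$. By (9), $\mathbb E\|S_M-\sum D_m\|_{\rm HS}\le\delta/4$. Thus the event
$$\mathcal E=\Big\{\omega=\bar\omega\ \text{ and }\ \big\|S_M-\sum_mD_m\big\|_{\rm HS}\le1\Big\}$$
has probability at least $1-3\delta/8$.

The $D_m$ are martingale differences with $\|D_m\|_{\rm HS}\le3$, and
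$$\mathbb E_{m-1}D_m\otimes D_m\preceq\mathcal C_m:=\tfrac94(I-\eta\mathcal C)^{2(M-m)}\mathcal C.$$
We have $\sum\mathcal C_m\preceq\frac94M\mathcal C$. Summing the geometric series also gives $\sum\mathcal C_m\preceq36\ell I$.

To record these covariances, let $G=\sum_mG_m$, where the $G_m$ are independent centered Gaussian elements with covariance $(4N/M)^2\mathcal C_m$. By (7),
$$\mathbb E\langle f,Gg\rangle^2\le\frac{576t^2}\ell\,\pi(f,g),\qquad\mathbb E\|G\|_{\rm HS}^2\le\frac{36Mt^2}{\ell^2}.\tag{10}$$

**Step 4: concentration.** Let $\mathcal T$ be a linear map between spaces of Hilbert–Schmidt operators, of norm at most $\beta$. Suppose that $\mathbb E\,\mathcal T(G)\mathcal T(G)^*$ and $\mathbb E\,\mathcal T(G)^*\mathcal T(G)$ have norm at most $576t^2\beta^2/\ell$.

Apply Lemma 8 to $Z_m=\frac{4N}M\mathcal T(D_m)$ with $b=24t\beta/\ell$. Domination of covariances implies domination of the expectation of every nonnegative quadratic form. We may therefore take $V_m=\mathbb E\,\mathcal T(G_m)\mathcal T(G_m)^*$ and $V_m'=\mathbb E\,\mathcal T(G_m)^*\mathcal T(G_m)$. By (10), $\operatorname{tr}V=\operatorname{tr}V'\le Mb^2/16$.

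Using (3), we conclude that on $\mathcal E$, outside an event of probability at most $Me^{-3\ell}/4$,
$$\|\mathcal T(\Delta)\|_{\rm op}\le4\ell b+4t\beta/\ell\le100t\beta.\tag{11}$$

**Step 5: item (i).** Take $\mathcal T(X)=A^{1/2}XA^{1/2}$, viewed as a single column vector. Its operator norm is then the Hilbert–Schmidt norm of $A^{1/2}XA^{1/2}$.

The array whose only nonzero entry is $\pi_{11}=1/2$ lies in $\Pi$, so $\|\mathcal T\|^2\le a_1^2\le2\Lambda$. By (6) and (10), we can use $\beta^2=2\Lambda$. Then (11) gives item (i).

**Step 6: item (ii).** Let $l_*=\lceil\log_2r\rceil$. For $0\le l<l_*$, let $P_l$ project onto the first $2^l$ coordinates. Put $P_{l_*}=I$, $P_{-1}=0$ and $Q_l=P_l-P_{l-1}$.

By (6) and (10), the map $X\mapsto P_lXP_l$ satisfies the conditions of Step 4 with $\beta^2=2^{l+1}$. Hence
$$\|P_l\Delta P_l\|_{\rm op}^2\le Ct^22^l\qquad(0\le l\le l_*).$$
We have used (11) at most $M+2$ times. The total failure probability is at most $3\delta/8+(M+2)Me^{-3\ell}/4<\delta$.

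The rest is deterministic. Write $\Delta=\Delta_1+\Delta_2$, where
$$\Delta_1=\sum_lP_l\Delta Q_l,\qquad\Delta_2=\sum_lQ_l\Delta P_{l-1}.$$
Let $B=\operatorname{diag}(b_j)$ with $b_j=a_j^{1-2\alpha}$, a nonincreasing sequence. The $Q_l$ are mutually orthogonal, so
$$\|\Delta_1B^{1/2}\|_{\rm op}^2\le\sum_l\|P_l\Delta Q_l\|_{\rm op}^2\|Q_lB\|_{\rm op}\le Ct^2\Big(b_1+\sum_{l=1}^{l_*}2^lb_{2^{l-1}}\Big)\le5Ct^2T_\alpha.$$
The last step uses $2^lb_{2^{l-1}}\le4\sum_{2^{l-2}<j\le2^{l-1}}b_j$ and $2^{l_*-1}<r$.

The same argument applied to $\Delta_2^*$ gives $\|A^{1/2}\Delta_2\|_{\rm op}^2\le Ct^2T_0$. Therefore
$$\|A^{1/2}\Delta B^{1/2}\|_{\rm op}^2\le Ct^2(a_1T_\alpha+b_1T_0).$$
Since $a_j/a_1\le b_j/b_1$, we have $b_1T_0\le a_1T_\alpha$. This proves (ii) for all $\alpha$ on the same event. ∎

## C Proof of Theorem 5

**Building representations.** Consider a countable family of *atoms*, each consisting of a mass $\nu_z>0$ and a finitely supported vector $\xi_z$, such that
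$$\sum_z\nu_z\,\xi_z\otimes\xi_z=\Gamma.\tag{12}$$
Such a family yields a representation of $K$ as follows.

The reproducing kernel Hilbert space of $K$ is separable. It has an orthonormal basis consisting of versions of the functions $\sqrt{\mu_j}\psi_j$, together with functions $o_n$ that vanish $\rho$-almost everywhere. Hence, pointwise,
$$K(x,y)=\sum_j\mu_j\psi_j(x)\psi_j(y)+\sum_no_n(x)o_n(y).$$
Let $\tau$ give positive probability to each atom, to each $o_n$, and to one extra point. Assign to these the respective features
$$\sqrt{\nu_z/\tau(z)}\sum_j\xi_{z,j}\sqrt{a_j}\,\psi_j,\qquad o_n/\sqrt{\tau(o_n)},\qquad0.$$
Then (1) holds.

Sample atom $z$ with probability $\nu_z\|\xi_z\|^2/N$, and the extra point with the remaining probability $1-N^*_\lambda/N$. This defines $q$ with $N_{q,\lambda}=N$, and $q=q_\lambda$ if $N=N^*_\lambda$. For any weights, $\Delta+\Gamma$ is a linear combination of the matrices $\xi_z\otimes\xi_z$ of the sampled atoms.

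**Lemma 9.** *Let $\pi\in\Pi$, and let $(b_j)$ be positive and nonincreasing. Let $I,J$ be disjoint finite sets of indices with positive eigenvalues, with $s_i\ge t$ for $i\in I$. There is a family satisfying (12) such that, for each $i\in I$, with probability at least $0.9$,*
$$\inf_{w\in\mathbb R^M}\sum_jb_j\Delta_{ij}^2\ge10^{-6}\,t^2\sum_{j\in J,\ j>i}\pi_{ij}b_j.$$

*Proof.* Fix $i\in I$ and put $k=s_i/t\ge1$. For $j\in J$ with $j>i$, write $m_j=\pi_{ij}b_j$, and let $m=\sum_jm_j$. We omit terms with $m_j=0$, and remove from $I$ any index with $m=0$. Note that $m\le kb_i$.

Indices with $b_j<m/(3k)$ contribute at most $m/3$ to $m$. Hence at least one of the following sets, which we call $J'$, contributes some $m'\ge m/3$.

- *Case A:* $J'=\{j:m_j\ge m/(120k)\}$. Set $p_j=1/(120k)$. Then $\sum_{J'}p_j\le1$.
- *Case B:* $J'=\{j:m_j<m/(120k),\ b_j\ge m/(3k)\}$. Set $p_j=m_j/m'$. Then $\sum_{J'}p_j=1$ and $p_j\le1/(40k)$.

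Let a label $\iota$ equal $j\in J'$ with probability $p_j$, and $0$ with any remaining probability. Define
$$\zeta=\sum_{j\in J'}\gamma_j\big(\mathbf 1\{\iota=j\}-p_j\big)e_j,\qquad\gamma_j^2=\frac{\pi_{ij}}{240kp_j}.$$
In both cases $\gamma_j^2\le1/2$, so $\|\zeta\|^2\le1$. Moreover, $\mathbb E\zeta=0$ and $s_i\,\mathbb E\zeta\otimes\zeta\preceq t\operatorname{diag}(\pi_{ij})_{j\in J}$.

For each label of probability $p>0$, create an atom of *type $i$* with vector $e_i+\zeta$ and mass $s_ip$. The expected number of times it is sampled is at most $2Ms_ip/N=2kp$.

Do this for every $i\in I$. Since $t\sum_i\pi_{ij}\le s_j$, the part of $\Gamma$ still missing from (12) is positive semidefinite. It vanishes on the coordinates in $I$ and is diagonal outside $J$. We complete the family using its eigenvectors. Only atoms of type $i$ then have a nonzero $i$th coordinate.

Now fix $i$ and any weights. Let $s_ic_j$ be the coefficient in $\Delta+\Gamma$ of the type-$i$ atom with label $j$. Thus $c_j=0$ if that atom was not sampled. Let $\sigma$ be the sum of the $c_j$ over all labels, including $0$. Then
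$$\Delta_{ii}=s_i(\sigma-1),\qquad\sum_{j\in J'}b_j\Delta_{ij}^2=\frac{t^2k}{240}\sum_{j\in J'}\frac{m_j}{p_j}(c_j-\sigma p_j)^2.\tag{13}$$
If $\sigma<1/2$, then $b_i\Delta_{ii}^2\ge b_it^2k^2/4\ge t^2m/4$, which suffices. Suppose $\sigma\ge1/2$. The events used below depend only on the nodes.

In Case A, each label in $J'$ is sampled with probability at most $1/60$. By Markov's inequality, with probability at least $29/30$ the unsampled labels contribute at least $m'/2\ge m/6$. The second expression in (13) is then at least
$$\frac{t^2k}{240}\cdot\frac14\cdot\frac1{120k}\cdot\frac m6\ge10^{-6}t^2m.$$

In Case B, with probability at least $0.9$ there are at most $20k$ draws of type $i$. The sum of $c_j-\sigma p_j$ over the sampled labels is then at least $\sigma/2\ge1/4$. By Cauchy–Schwarz, the second expression in (13) is at least
$$\frac{t^2k}{240}\cdot\frac m3\cdot\frac1{16\cdot20k}\ge10^{-6}t^2m.\qquad∎$$

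**Items (ii) and (iii).** The hypotheses give $s_1,s_2\ge1/2\ge t$ and $r\le3/(2t)$. Let $b_j=a_j^{1-2\alpha}$. We consider two finitely supported arrays whose only nonzero entries are $\pi_{1j}=\pi_{j1}$ with $j\ge2$.

The first has $\pi_{1j}=1/4$ whenever $2\le j\le r+1$ and $\mu_j\ge\lambda$. The second has $\pi_{1j}\le\min\{1,s_j/t\}$ and $\sum_j\pi_{1j}=r/4$. It exists because
$$\sum_{j\ge2}\min\{1,s_j/t\}\ge\max\{1,N^*_{\lambda t}-1\}\ge r/3.$$
Both arrays belong to $\Pi$.

We always have $b_j\ge\lambda^{1-2\alpha}$, and $b_j\le2\lambda^{1-2\alpha}$ when $\mu_j<\lambda$. So one of the two arrays satisfies
$$\sum_{j\ge2}\pi_{1j}b_j\ge\frac1{12}\sum_{j=2}^{r+1}b_j\ge\frac{\mu_2}{24\mu_1}T_\alpha,$$
where the last step uses $b_1/b_2\le\mu_1/\mu_2$.

Apply Lemma 9 with $I=\{1\}$. Item (iii) follows because the first row of $A^{1/2}\Delta A^{1/2-\alpha}$ has squared norm $a_1\sum_jb_j\Delta_{1j}^2$. For item (ii), use the same construction with $b_j=a_j$, and note that
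$$\|A^{1/2}\Delta A^{1/2-\alpha}e_1\|^2=a_1^{1-2\alpha}\sum_ja_j\Delta_{1j}^2.$$

**Item (i).** Define
$$\Lambda_0=\sup_{\pi\in\Pi}\sum_{i<j,\ s_i\ge t}\pi_{ij}a_ia_j.$$
Choose a finitely supported array attaining at least $\Lambda_0/2$. Assign each index in its support to $I$ or $J$ uniformly at random, and delete from $I$ the indices with $s_i<t$. Each term has $i\in I$ and $j\in J$ with probability $1/4$, so some assignment retains at least $\Lambda_0/8$. Lemma 9 with $b_j=a_j$, together with (2), gives
$$\mathbb E\inf_w\|K-\widehat K_w\|^2_{L^2(\rho\otimes\rho)}\ge\sum_{i\in I}a_i\,\mathbb E\inf_w\sum_ja_j\Delta_{ij}^2\ge ct^2\Lambda_0.$$

It remains to show $\Lambda\le C\kappa\Lambda_0$. We divide the terms of $\sum\pi_{ij}a_ia_j$ into three groups.

1. Off-diagonal terms with $\max\{s_i,s_j\}\ge t$ contribute at most $2\Lambda_0$.

2. Diagonal terms with $s_i\ge t$ contribute at most $\sum_{s_i\ge t}a_i^2$. The symmetric array with entries $1/2$ at $(i-1,i)$, for $i\ge2$ with $s_i\ge t$, lies in $\Pi$. Hence this sum is at most $2(1+\mu_1/\mu_2)\Lambda_0$.

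3. Terms with $s_i,s_j<t$ have $a_j\le2\lambda$. They contribute at most $2\lambda R/t$, where $R=\sum_{s_j<t}\mu_j$. If $R>0$, put $\theta=\min\{1,\lambda/(2R)\}$. The symmetric array with entries $\theta s_j/t$ at $(1,j)$, for $s_j<t$, lies in $\Pi$. Thus $\Lambda_0\ge a_1\theta R/t$, and this group contributes at most $(2+4R/\mu_1)\Lambda_0$.

Adding the three bounds gives $\Lambda\le C\kappa\Lambda_0$, which proves item (i). ∎
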